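\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Log}{Log}

\begin{document}
\title{A Short Proof of Benign Overfitting for Minimum $\ell_q$-norm
Interpolation via One-Sided Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

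\begin{abstract}
Adamczak, Lecu\'e, Shang and Strzelecka recently bounded the excess risk of the
minimum $\ell_q$-norm interpolant, $1<q<\infty$, for designs with weak moments,
with convex concentration, or with a log-concave law. We give one short proof of
all their risk bounds. The estimator is compared with a second interpolant, and
the difference is controlled by a small-ball estimate on the kernel of the design
matrix. No upper Dvoretzky--Milman estimate is then needed. The second
interpolant comes from a dual problem restricted to a deterministic ball, which
reduces its leave-one-out analysis to adding two inequalities. In the weak moment
case the proof uses only textbook tools. It also removes the logarithmic factors,
lowers the number of moments required, and replaces the Dvoretzky dimension in
the sample size condition by the larger effective rank.
\end{abstract}

\tableofcontents

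\section{Introduction}

An overparameterized model can fit noisy data exactly and still predict well.
This phenomenon is called \emph{benign overfitting} \cite{BLLT}, and linear
regression is the standard setting in which to study it. The data are $N$
independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=\inr{X,\beta^*}+\xi$. The
design $X\in\R^p$ is centered with positive definite covariance $\Sigma$, and the
noise $\xi$ is centered, independent of $X$, and has variance $\sigma_\xi^2$. Let
$\XX$ be the matrix with rows $X_i$, and write $\vy=\XX\beta^*+\vxi$ for the
vector of responses. For $1<q<\infty$ we consider
\[
 \hat\beta=\operatorname{argmin}\{\|\beta\|_q:\ \XX\beta=\vy\}.
\]
Its excess risk is $\|\hat\beta-\beta^*\|_\Sigma^2$, where
$\|u\|_\Sigma=\|\Sigma^{1/2}u\|_2$.

\paragraph{Literature review.}
For $q=2$ the estimator has a closed form, which is the basis of
\cite{BLLT,TB}. For Gaussian designs, Koehler, Zhou, Sutherland and Srebro
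\cite{KZSS} treated general norms, and Donhauser, Ruggeri, Stojanovic and Yang
\cite{DRSY} found the sharp rate for $q<2$, $\Sigma=I_p$ and a $1$-sparse signal.
Kur and Bizeul \cite{KB} extended that rate to sub-Gaussian entries. Barzilai and
Shamir \cite{BS} considered independent sub-Gaussian coordinates and general
norms, including $\ell_\infty$, by showing that the dual problem is almost
Euclidean.

The work closest to ours is that of Adamczak, Lecu\'e, Shang and Strzelecka
\cite{ALSS}. Their sharpest result, Theorem~3.1, assumes only independent
coordinates with finitely many moments, and yields the benign overfitting
criterion stated as their Theorem~1.1. Their Theorems~2.2, 5.2 and~5.5 give a
cruder noise term under convex concentration, weak moments and log-concavity,
respectively. These are the results we reprove.

\paragraph{The feature space decomposition.}
As in these works, the coordinates are split into a small set $J$, on which the
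signal is estimated, and its complement, which absorbs the noise. In \cite{ALSS},
$\hat\beta_J$ is studied as a regularized empirical risk minimizer. This calls
for two-sided bounds on both $\XX_J$ and $\XX_{J^c}^\top$, and the upper bounds
rest on operator norm estimates for heavy-tailed and log-concave matrices. The
sharp bound on $\hat\beta_{J^c}$ then needs a H\"older continuity estimate for a
nonlinear interpolation operator and a decoupling by random selectors.

\paragraph{Our contributions.}
Three observations replace these steps.

\emph{Working in the kernel.} We compare $\hat\beta$ with an interpolant
$\beta_J^*+\nu$, where $\nu$ is supported on $J^c$. Their difference lies in
$\ker\XX$. Uniform convexity bounds its $\ell_q$-norm, and a small-ball estimate
for the rows of $\XX$ turns this into a bound on its prediction norm, on $J$ and
$J^c$ at once.

\emph{Restricting the dual problem.} We obtain $\nu$ by minimizing the dual
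objective over a fixed Euclidean ball. With high probability this does not change
the minimizer, but it bounds every leave-one-column-out minimizer by definition.
Nothing has to be proved about submatrices of $\XX_{J^c}$.

\emph{Reducing to a weighted $\ell_1$-norm.} After Jensen's inequality, the same
small-ball lemma, applied to the columns, gives the lower bound on
$\XX_{J^c}^\top$ for all $q$ simultaneously.

In particular we obtain the following extension of
\cite[Theorem~1.1 and Corollary~3.2]{ALSS}. Put $q'=q/(q-1)$,
$\sigma_j=\Sigma_{jj}$, and
\begin{equation}\label{eq:parameters}
 \ell=\Bigl(\sum_{j\in J^c}\sigma_j^{q'/2}\Bigr)^{1/q'},\qquad
 R=\frac{\ell^{2q'}}{\sum_{j\in J^c}\sigma_j^{q'}},\qquad
 D=\max_{\|u\|_q\le1}\|u_{J^c}\|_\Sigma,\qquad d=\frac{\ell^2}{D^2}.
\end{equation}
We call $R$ the effective rank and $d$ the Dvoretzky dimension.

\begin{Theorem}\label{thm:BO}
Let $1<q<\infty$ and $M\ge1$. There is $\kappa=\kappa(q,M)>0$ with the following
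property. Consider a sequence of problems and sets $J$, indexed by $N\to\infty$,
satisfying the weak moment assumption $(W)$ of Section~\ref{sec:assumptions},
$\sigma_\xi=O(1)$ and $N\le\kappa R$. If
\[
 \frac{|J|}{N}\to0,\qquad \|\beta_J^*\|_q\frac{\ell}{\sqrt N}\to0,\qquad
 \|\beta^*_{J^c}\|_\Sigma\to0,\qquad \frac{N\sigma_\xi^2}{R}\to0,
\]
then $\hat\beta$ exists with probability tending to one, and
$\|\hat\beta-\beta^*\|_\Sigma\to0$ in probability.
\end{Theorem}

\paragraph{Origin of the ingredients.}
No result of \cite{ALSS} is assumed, but several ideas are borrowed from it and
from elsewhere. Adding an interpolant of the noise to the signal is a standard
device, see \cite{CLG,KZSS}, and uniform convexity is central to \cite{KB,ALSS}.
The events $\Omega_{\rm noise}$ and $\Omega_{\rm multi}$ below are variants of
those in \cite{ALSS}. The small-ball method is due to Koltchinskii and Mendelson
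\cite{KM}, and our kernel bound is an instance of Mendelson's version \cite{Men}
of the low-$M^*$ estimate. A small-ball argument for the weighted columns,
combined with a net and a dyadic decomposition, appears in
\cite[Section~8.2]{ALSS}. That lower bounds can hold beyond the Dvoretzky
dimension is known from Klartag and Vershynin \cite{KV}. Deleting one column is
the idea of \cite[Section~7.2]{ALSS}, where it is credited to \cite{KABY}. Adding
two optimality inequalities is familiar from algorithmic stability \cite{BE}.

\paragraph{Structure of the paper.}
Section~\ref{sec:main} states the risk bound, derives the theorems of \cite{ALSS}
from it, and reduces it to three propositions. Sections~\ref{sec:estimation}
and~\ref{sec:absorption} treat the estimation and noise absorption parts.
Sections~\ref{sec:probability} and~\ref{sec:DM} contain the probability
estimates. An elementary convexity inequality is checked in the appendix.

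\paragraph{Notation.}
For $I\subset[p]=\{1,\dots,p\}$, the vector $u_I$ and the matrix $\XX_I$ are
obtained by setting to zero the coordinates, or columns, outside $I$. The $j$-th
column of $\XX$ is $x_j\in\R^N$. We apply $\psi(t)=\sign(t)|t|^{q-1}$ and its
inverse $\psi^{-1}(t)=\sign(t)|t|^{q'-1}$ to vectors coordinatewise; they are the
gradients of $\|\cdot\|_q^q/q$ and $\|\cdot\|_{q'}^{q'}/q'$. A random vector is
isotropic if it is centered with identity covariance. The positive constants
$c,C$ depend only on $q$ and the parameter $M$ below, and may change from line to
line.

\section{Main results in the weak moment, convex concentration and log-concave cases}
\label{sec:main}

\subsection{Assumptions}\label{sec:assumptions}

Write $X=\Sigma^{1/2}\zeta$ and $X_i=\Sigma^{1/2}\zeta^{(i)}$, with $\zeta$
isotropic. Throughout, $J\subsetneq[p]$ is such that $X_J$ and $X_{J^c}$ are
independent. Hence $\Sigma$ is block diagonal, and
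$\|u\|_\Sigma^2=\|u_J\|_\Sigma^2+\|u_{J^c}\|_\Sigma^2$. Let $M\ge1$ and
$m=\max\{4,2q'-2\}$; note that $m\ge q'$. We assume one of the following.
\begin{itemize}
\item[$(W)$] \emph{(Weak moments.)} $\Sigma$ is diagonal, the coordinates of
$\zeta$ are independent with $\|\zeta_j\|_{L^m}\le M$, and
$\|\xi\|_{L^4}\le M\sigma_\xi$.
\item[$(C)$] \emph{(Convex concentration.)} Every convex $1$-Lipschitz function
$f$ of $(\zeta^{(1)},\dots,\zeta^{(N)})\in\R^{Np}$ satisfies
$\PP(|f-\E f|>t)\le2e^{-t^2/M^2}$, and
$\PP(|\xi|>t\sigma_\xi)\le2e^{-t^2/M^2}$, for all $t>0$.
\item[$(L)$] \emph{(Log-concavity.)} $\Sigma$ is diagonal, $\zeta$ is
log-concave, and $\PP(|\xi|>t\sigma_\xi)\le2e^{-t/M}$ for all $t>0$.
\end{itemize}

\subsection{The main result}

Set
\begin{gather*}
 \gamma=\frac{\ell}{\sqrt N},\qquad a=\|\beta^*_{J^c}\|_\Sigma,\qquad
 S=\sigma_\xi+a,\qquad v=\gamma\|\beta_J^*\|_q,\\
 B=\sup\bigl\{\inr{\psi(\beta_J^*),u}:\ u=u_J,\ \gamma\|u\|_q\le1,\
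 \|u\|_\Sigma\le1\bigr\}.
\end{gather*}
For an integer $k\ge\max\{1,|J|\}$ define
\[
 G=\sqrt{\frac kN}\,S^{q-1}+\gamma^qB,\qquad
 r=\begin{cases}G^{1/(q-1)}&\text{if }q\ge2,\\
 G\,(S+v)^{2-q}&\text{if }1<q<2.\end{cases}
\]
H\"older's inequality gives
\begin{equation}\label{eq:B}
 \gamma^qB\le v^{q-1}.
\end{equation}

\begin{Theorem}\label{thm:main}
Let $1<q<\infty$. There are $C,c>0$ and $\kappa\in(0,1)$, depending only on $q$
and $M$, such that whenever $\max\{1,|J|\}\le k\le\kappa N$, the estimator
$\hat\beta$ exists and satisfies
\begin{equation}\label{eq:main}
 \|\hat\beta-\beta^*\|_\Sigma\le
 C\Bigl(r+a+S\sqrt{\frac{N}{\max\{d,\tau R\}}}\Bigr)
\end{equation}
\begin{enumerate}
\item with probability at least $1-\tau-C/k$, if $(W)$ holds, $N\le\kappa R$ and
$0\le\tau<1$;
\item with probability at least $1-Ce^{-ck}$, if $(C)$ holds, $N\le\kappa d$ and
$\tau=0$;
\item with probability at least $1-Ce^{-c\sqrt k}$, if $(L)$ holds,
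$N\log(eN)\le\kappa R$ and $\tau=0$.
\end{enumerate}
\end{Theorem}

\subsection{Sufficient conditions for benign overfitting}

\begin{proof}[Proof of Theorem~\ref{thm:BO}]
Take $k=\max\{|J|,\lceil\sqrt N\rceil\}$, so that $k\to\infty$ and $k/N\to0$.
Since $S=O(1)$ and $v\to0$, inequality \eqref{eq:B} gives $G\to0$ and $r\to0$.
Also $\delta:=NS^2/R\le2N\sigma_\xi^2/R+2\kappa a^2\to0$. Apply part~1 of
Theorem~\ref{thm:main} with $\tau=\sqrt\delta+1/N$. The right-hand side of
\eqref{eq:main} is at most $C(r+a+\delta^{1/4})\to0$, and the probability tends
to one.
\end{proof}

Under $(C)$ the same argument, with $\tau=0$ and $d$ in place of $R$, gives
\cite[Corollary~2.4]{ALSS}.

\subsection{Comparison with the literature}

We check that Theorem~\ref{thm:main} contains the four risk bounds of
\cite{ALSS}. That paper defines its parameters through
$\ell_*=\E\|(\Sigma^{1/2}g)_{J^c}\|_{q'}$, with $g$ a standard Gaussian vector,
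instead of $\ell$. By Jensen's inequality,
$\|g_1\|_{L^1}\ell\le\ell_*\le\|g_1\|_{L^{q'}}\ell$, so this changes $d$, $R$,
$\gamma$ and $B$ only by factors depending on $q$. For diagonal $\Sigma$,
\begin{equation}\label{eq:dR}
 d\le R\le|J^c|.
\end{equation}
Indeed, the vector $u=(\sigma_j^{(q'-1)/2})_{j\in J^c}$ has
$\|u\|_q=\ell^{q'-1}$ and $\|u\|_\Sigma^2=\ell^{2q'}/R$, so $D^2\ge\ell^2/R$. The
second inequality is Cauchy--Schwarz.

The probability bounds of \cite{ALSS} are void when $J=\emptyset$, so take
$k=|J|\ge1$. Their estimation rate is, up to a constant,
\[
 r_0=\Bigl(\frac kN\Bigr)^{\frac1{2(q-1)}}S+\gamma^{q'}B^{\frac1{q-1}}
 +\mathbf 1_{\{q<2\}}\Bigl(v+\sqrt{\frac kN}\,S+\gamma^qBS^{2-q}\Bigr).
\]
We have $r\le4r_0$. For $q\ge2$ this follows from the subadditivity of
$t\mapsto t^{1/(q-1)}$. For $q<2$ and $v\le S$, use $r\le2GS^{2-q}$. For $q<2$
and $v>S$, inequality \eqref{eq:B} gives $G\le2v^{q-1}$, whence $r\le4v$.

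All four theorems assume $C|J|\le N\le cd$. The log-concave one, in each of its
variants, assumes at least $N\le cd/\Log^2|J^c|$, where
$\Log x=\max\{1,\log x\}$. By \eqref{eq:dR}, these conditions with suitable
constants imply ours. Since $N\le d$, inequality \eqref{eq:main} gives
\begin{equation}\label{eq:recover}
 \|\hat\beta-\beta^*\|_\Sigma\le
 C\Bigl(r_0+a+\sigma_\xi\sqrt{\frac N{\max\{d,\tau R\}}}\Bigr).
\end{equation}

\paragraph{Weak moments.}
Theorem~3.1 of \cite{ALSS} assumes moments of order $\max\{4,2q'\}+\eps>m$. It
bounds the error by $C(Lr_0+a+\sigma_\xi\sqrt{N/(\tau R)}+\Theta_q)$, where
$L\ge1$ is a logarithmic factor and $\Theta_q\ge0$ is an additional term. The
failure probability it allows is at least $\tau+C/|J|$. It therefore follows from
part~1 and \eqref{eq:recover}, with $L=1$ and without $\Theta_q$. Taking $\tau=0$
gives their Theorem~5.2 without logarithms.

\paragraph{Convex concentration and log-concavity.}
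Part~2 gives their Theorem~2.2. To write the failure probability as
$2e^{-c|J|}$, use $\min\{1,Ce^{-x}\}\le2e^{-x/\log_2C}$ for $C\ge2$. Part~3 gives
their Theorem~5.5, including its refinements for unconditional and isotropic
designs, since neither our error bound nor our probability has a logarithmic
factor.

\begin{Example}[Beyond the Dvoretzky dimension]
Assume $(W)$ with $1<q<2$, $\Sigma=I_p$, $\sigma_\xi=1$, $\beta^*=e_1$ and
$CN\le p\le N^{q'/2}$. For $J=\{1\}$ we have $R=p-1$ and $d=(p-1)^{2/q'}<N$, so
the sample size condition of \cite{ALSS} fails. Here $a=0$, $B\le1$ and
$v=\gamma\le1$. For large $N$ take $k=\lceil N^{q-1}\rceil$, so that
$k/N\le2p^{2q-2}/N^q$. For $0<\tau<1$, with probability at least
$1-\tau-CN^{1-q}$,
\[
 \|\hat\beta-\beta^*\|_2^2\le C\Bigl(\frac{p^{2q-2}}{N^q}+\frac N{\tau p}\Bigr).
\]
For fixed $q$ and $\tau$ this is the Gaussian rate of \cite{DRSY}. Unlike
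\cite{DRSY,KB}, we do not track the constants as $q\to1$.
\end{Example}

\subsection{Overview of the proof of Theorem~\ref{thm:main}}

Let $K\ge1$ be a large constant depending on $q$ and $M$, chosen in
Proposition~\ref{prop:probability}. Put
$w=\vy-\XX_J\beta^*=\vxi+\XX_{J^c}\beta^*$ and
\[
 F(\lambda)=\frac1{q'}\|\XX_{J^c}^\top\lambda\|_{q'}^{q'}-\inr{w,\lambda},
 \qquad\lambda\in\R^N.
\]
Define the deterministic radius $\Lambda$ by
\begin{equation}\label{eq:Lambda}
 \Lambda^{q'-1}=q'K^{q'+1}\frac{\sqrt N\,S}{\ell^{q'}},\qquad\text{so that}\qquad
 \gamma^q\sqrt N\,\Lambda=CS^{q-1}.
\end{equation}
Let $\lambda_0$ minimize $F$ over the ball $\{\|\lambda\|_2\le\Lambda\}$, and
set\footnote{Whenever a convex function has several minimizers on this ball, we
take the one of least Euclidean norm. It is a measurable function of the data
entering the objective, being the limit as $\eps\downarrow0$ of the unique
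minimizers obtained after adding $\eps\|\lambda\|_2^2$.}
\[
 \nu=\psi^{-1}(\XX_{J^c}^\top\lambda_0),\qquad \tilde\beta=\beta_J^*+\nu .
\]
The vector $\nu$ is supported on $J^c$, and $\lambda_0$ depends only on
$(\XX_{J^c},\vxi)$. Let $\Omega_0$ be the intersection of the events
\begin{align*}
 \Omega_{\rm noise}&=\bigl\{\|w\|_2\le K\sqrt N\,S\bigr\},\\
 \Omega_{\rm multi}&=\bigl\{\|\Sigma^{-1/2}\XX_J^\top\lambda_0\|_2
   \le K\sqrt k\,\Lambda\bigr\},\\
 \Omega_{\rm ker}&=\bigl\{\|u\|_\Sigma\le K\gamma\|u\|_q
   \ \text{ for all }u\in\ker\XX\bigr\},\\
 \Omega_{\rm low}&=\bigl\{\|\XX_{J^c}^\top\lambda\|_{q'}\ge K^{-1}\ell\|\lambda\|_2
   \ \text{ for all }\lambda\in\R^N\bigr\}.
\end{align*}

\begin{Proposition}\label{prop:estimation}
On $\Omega_0$ the estimator $\hat\beta$ exists,
$\|\hat\beta-\tilde\beta\|_\Sigma\le Cr$, and $\|\nu\|_\Sigma\le CS\sqrt{N/d}$.
\end{Proposition}

\begin{Proposition}\label{prop:absorption}
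Under $(W)$, for $0<\tau<1$, with probability at least $1-\tau$,
$\|\nu\|_\Sigma\le C\bigl(a+S\sqrt{N/(\tau R)}\bigr)$.
\end{Proposition}

\begin{Proposition}\label{prop:probability}
If $K$ is large enough and $\kappa$ small enough, in terms of $q$ and $M$, then
in the three cases of Theorem~\ref{thm:main} the probability $\PP(\Omega_0^c)$ is
at most $C/k$, $Ce^{-ck}$ and $Ce^{-c\sqrt k}$, respectively.
\end{Proposition}

Theorem~\ref{thm:main} follows from these propositions and the inequality
$\|\hat\beta-\beta^*\|_\Sigma\le\|\hat\beta-\tilde\beta\|_\Sigma+\|\nu\|_\Sigma+a$.
When $\tau>0$ we use the smaller of the two bounds on $\|\nu\|_\Sigma$.

\section{Control of the estimation part}\label{sec:estimation}

We use the uniform convexity of $\ell_q$ in the following classical form,
verified in the appendix. For $x,y\in\R^p$ and
$E(x,y)=\inr{\psi(x)-\psi(y),x-y}$,
\begin{equation}\label{eq:convexity}
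 \begin{aligned}
 \|x-y\|_q^q&\le C\,E(x,y)&&\text{if }q\ge2,\\
 \|x-y\|_q^2&\le C\,E(x,y)\,(\|x\|_q+\|y\|_q)^{2-q}&&\text{if }1<q<2.
 \end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:estimation}]
\emph{Step 1: $\tilde\beta$ interpolates.}
On $\Omega_{\rm low}\cap\Omega_{\rm noise}$, the choice of $\Lambda$ ensures that
\[
 F(\lambda)\ge\frac1{q'}\Bigl(\frac{\ell\|\lambda\|_2}{K}\Bigr)^{q'}
 -K\sqrt N\,S\|\lambda\|_2>0=F(0)\qquad\text{whenever }\|\lambda\|_2>\Lambda.
\]
Thus $\lambda_0$ minimizes $F$ on all of $\R^N$, and
$0=\nabla F(\lambda_0)=\XX_{J^c}\nu-w$. This says that $\XX\tilde\beta=\vy$. In
particular $\hat\beta$ exists, and it is unique by strict convexity. Moreover, by
\eqref{eq:Lambda},
\[
 \|\nu\|_q^q=\inr{\psi(\nu),\nu}=\inr{\lambda_0,w}\le K\sqrt N\,S\Lambda
 =C(S/\gamma)^q.
\]
Therefore $\|\nu\|_\Sigma\le D\|\nu\|_q\le CS\sqrt{N/d}$, and
\begin{equation}\label{eq:norms}
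 \gamma\|\hat\beta\|_q\le\gamma\|\tilde\beta\|_q\le v+CS.
\end{equation}

\emph{Step 2: $\hat\beta$ is close to $\tilde\beta$.}
Let $\Delta=\hat\beta-\tilde\beta$ and $t=\gamma\|\Delta\|_q$. Since
$\Delta\in\ker\XX$, we have $\XX_{J^c}\Delta=-\XX_J\Delta$, and
$\|\Delta\|_\Sigma\le Kt$ on $\Omega_{\rm ker}$. The function
$s\mapsto\|\hat\beta+s\Delta\|_q^q$ is minimal at $s=0$, so
$\inr{\psi(\hat\beta),\Delta}=0$. Finally
$\psi(\tilde\beta)=\psi(\beta_J^*)+\XX_{J^c}^\top\lambda_0$, because $\beta_J^*$
and $\nu$ have disjoint supports. Hence
\[
 E(\hat\beta,\tilde\beta)
 =\inr{\XX_J^\top\lambda_0,\Delta}-\inr{\psi(\beta_J^*),\Delta_J}
 \le(K\sqrt k\,\Lambda+B)\,Kt.
\]
Here we used $\Omega_{\rm multi}$ for the first term. For the second we used the
definition of $B$ and $\max\{\gamma\|\Delta_J\|_q,\|\Delta_J\|_\Sigma\}\le Kt$.
By \eqref{eq:Lambda}, it follows that $\gamma^qE(\hat\beta,\tilde\beta)\le CGt$.
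Now \eqref{eq:convexity} and \eqref{eq:norms} give $t^q\le CGt$ if $q\ge2$, and
$t^2\le CGt\,(S+v)^{2-q}$ if $q<2$. In both cases $t\le Cr$, and so
$\|\Delta\|_\Sigma\le Cr$.
\end{proof}

\section{Control of the noise absorption part}\label{sec:absorption}

\begin{proof}[Proof of Proposition~\ref{prop:absorption}]
With $f_j(t)=|t|^{q'}/q'-\beta_j^*t$, we can write
\[
 F(\lambda)=\sum_{j\in J^c}f_j(\inr{x_j,\lambda})-\inr{\vxi,\lambda}.
\]
For $j\in J^c$, let $F_j$ be this function with the $j$-th summand deleted, and
let $\lambda^{(j)}$ minimize $F_j$ over the same ball
$\{\|\lambda\|_2\le\Lambda\}$. Under $(W)$ the columns and the noise are
independent, so $\lambda^{(j)}$ is independent of $x_j$. Put
$t_j=\inr{x_j,\lambda_0}$ and $s_j=\inr{x_j,\lambda^{(j)}}$. Adding the
inequalities $F(\lambda_0)\le F(\lambda^{(j)})$ and
$F_j(\lambda^{(j)})\le F_j(\lambda_0)$ gives
\[
 f_j(t_j)\le f_j(s_j).
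\]
By Young's inequality, $|\beta_j^*t|\le|t|^{q'}/(2q')+C|\beta_j^*|^q$ for all
$t$. Applying this on both sides, we get
$|\nu_j|^q=|t_j|^{q'}\le3|s_j|^{q'}+C|\beta_j^*|^q$. Raise this to the power
$2/q$, multiply by $\sigma_j$, and sum. Since $2q'/q=2q'-2$,
\[
 \|\nu\|_\Sigma^2\le C(a^2+Q),\qquad\text{where }
 Q=\sum_{j\in J^c}\sigma_j|s_j|^{2q'-2}.
\]
Condition on $\lambda^{(j)}$, whose norm is at most $\Lambda$. As $2q'-2\le m$,
the moment bound \eqref{eq:marginals} below gives
$\E|s_j|^{2q'-2}\le C(\sqrt{\sigma_j}\,\Lambda)^{2q'-2}$. Thus, by
\eqref{eq:Lambda},
\[
 \E Q\le C\Lambda^{2q'-2}\sum_{j\in J^c}\sigma_j^{q'}\le\frac{CNS^2}{R}.
\]
Markov's inequality for $Q$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:probability}:
\texorpdfstring{$\Omega_0$}{the event} has large probability}
\label{sec:probability}

This section treats $\Omega_{\rm ker}$, $\Omega_{\rm noise}$ and
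$\Omega_{\rm multi}$, and Section~\ref{sec:DM} treats $\Omega_{\rm low}$. Each
estimate holds for all sufficiently large $K$ and small $\kappa$. Since $k\le N$,
the proposition then follows by a union bound.

\subsection{Moments and a small-ball lemma}

Besides the Paley--Zygmund inequality, we use three textbook facts; see
\cite{LT,BLM}.
\begin{itemize}
\item \emph{Marcinkiewicz--Zygmund.} Independent centered variables satisfy
$\|\sum_i\eta_i\|_{L^m}^2\le C_m\sum_i\|\eta_i\|_{L^m}^2$.
\item \emph{Symmetrization and contraction.} Let $U_j$ be independent integrable
random vectors, $T$ a nonempty compact set, $\pi_j\ge0$, and $\chi$ a
$1$-Lipschitz function on $\R$. With independent random signs $\eps_j$,
\begin{equation}\label{eq:symmetrization}
 \E\sup_{t\in T}\sum_j\pi_j\bigl(\E\chi(\inr{U_j,t})-\chi(\inr{U_j,t})\bigr)
 \le2\,\E\sup_{t\in T}\sum_j\eps_j\pi_j\inr{U_j,t}.
\end{equation}
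\item \emph{Bounded differences.} If a function $H$ of independent variables
changes by at most $\pi_j$ when the $j$-th variable is changed, then
$\PP(H>\E H+s)\le\exp(-2s^2/\|\pi\|_2^2)$ for $s>0$.
\end{itemize}
In case $(L)$ only, we also use the stability of log-concavity under products and
linear maps, and three published results. The last two are also inputs to the
log-concave case of \cite{ALSS}.
\begin{itemize}
\item \emph{Borell's lemma} \cite[Section~2.4]{BGVV}. If $Z$ is log-concave and
$H$ is a seminorm, then $\PP(H(Z)>t\,\E H(Z))\le Ce^{-ct}$ for $t>0$.
\item \emph{Paouris' inequality} \cite{Pao}. If $Z\in\R^n$ is isotropic and
log-concave, then $\PP(\|Z\|_2>Ct)\le e^{-t}$ for $t\ge\sqrt n$.
\item \emph{The slicing theorem} \cite{KL}, in its form for measures (see
\cite{Fra} and \cite[Chapter~2]{BGVV}). There is a universal $L_0$ such that
every isotropic log-concave vector in $\R^n$ has density at most $L_0^n$.
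\end{itemize}

For a unit vector $\lambda\in\R^N$, let $V_\lambda=\sum_i\lambda_i\zeta^{(i)}$.
It is isotropic, and $\XX^\top\lambda=\Sigma^{1/2}V_\lambda$. It is a linear
$1$-Lipschitz function of $(\zeta^{(i)})_{i\le N}$, and it is log-concave under
$(L)$. Put $\chi(t)=\min\{1,|t|\}$. There are $c_0,C_0>0$, depending only on $q$
and $M$, such that for all unit vectors $\lambda\in\R^N$ and $\theta\in\R^p$,
\begin{equation}\label{eq:marginals}
 \|\inr{V_\lambda,\theta}\|_{L^m}\le C_0,\qquad
 \E\chi(\inr{V_\lambda,\theta})\ge4c_0.
\end{equation}
The first bound follows from Marcinkiewicz--Zygmund under $(W)$, from
concentration of linear functions under $(C)$, and from Borell's lemma under
$(L)$. Since $m\ge4$, Paley--Zygmund then gives
$\PP(|\inr{V_\lambda,\theta}|\ge1/2)\ge9/(16C_0^4)$, which implies the second.

The $j$-th coordinate of $\XX^\top\lambda$ is
$\sqrt{\sigma_j}\inr{V_\lambda,\theta_j}$ for a unit vector $\theta_j$. For any
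random vector $Z$, Jensen's inequality gives
$\|(\E|Z_j|)_j\|_{q'}\le\E\|Z\|_{q'}\le(\E\|Z\|_{q'}^{q'})^{1/q'}$. As $q'\le m$,
we conclude that
\begin{equation}\label{eq:mean}
 4c_0\ell\le\E\|\XX_{J^c}^\top\lambda\|_{q'}\le C_0\ell.
\end{equation}

\begin{Lemma}[Small-ball method]\label{lem:smallball}
Let $U_j$ and $T$ be as in \eqref{eq:symmetrization}, and let $\pi$ be a
probability vector. Suppose that $\E\chi(\inr{U_j,t})\ge4c_0$ for all $j$ and
$t\in T$, and that $\E\sup_{t\in T}\sum_j\eps_j\pi_j\inr{U_j,t}\le c_0$. Then,
with probability at least $1-\exp(-2c_0^2/\|\pi\|_2^2)$,
\[
 \sum_j\pi_j|\inr{U_j,t}|\ge c_0\qquad\text{for all }t\in T.
\]
\end{Lemma}

\begin{proof}
Let $H$ be the supremum on the left of \eqref{eq:symmetrization}, so that
$\E H\le2c_0$. Since $0\le\chi\le1$, the bounded differences inequality gives
$H\le3c_0$ with the stated probability. On that event,
$\sum_j\pi_j|\inr{U_j,t}|\ge\sum_j\pi_j\chi(\inr{U_j,t})\ge4c_0-H\ge c_0$.
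\end{proof}

\subsection{\texorpdfstring{$\Omega_{\rm ker}$}{The kernel bound} holds with high
probability}

Let $T=\{u:\|u\|_\Sigma=1,\ K\gamma\|u\|_q\le1\}$. By homogeneity,
$\Omega_{\rm ker}$ holds if $T\cap\ker\XX=\emptyset$, so we may assume that $T$
is nonempty. We apply Lemma~\ref{lem:smallball} to the rows $U_i=X_i$, with
$\pi_i=1/N$. Its first hypothesis is \eqref{eq:marginals} with $\lambda=e_i$. For
the second, condition on the signs and put $\lambda=(\eps_i/\sqrt N)_{i\le N}$.
For $u\in T$,
\[
 \frac1N\sum_i\eps_i\inr{X_i,u}=\frac{\inr{\XX^\top\lambda,u}}{\sqrt N}
 \le\frac{\|(V_\lambda)_J\|_2}{\sqrt N}
 +\frac{\|\XX_{J^c}^\top\lambda\|_{q'}}{K\ell}.
\]
By isotropy and \eqref{eq:mean}, the right-hand side has expectation at most
$\sqrt\kappa+C_0/K\le c_0$. Hence, with probability at least $1-e^{-2c_0^2N}$, no
$u\in T$ satisfies $\XX u=0$. This argument covers all three cases.

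\subsection{\texorpdfstring{$\Omega_{\rm noise}$ and $\Omega_{\rm multi}$}{The
noise and multiplier bounds} hold with high probability}

If $S=0$, then $w=0$ and $\lambda_0=0$ almost surely, so assume $S>0$. The
variables $w_i=\xi_i+\inr{X_i,\beta^*_{J^c}}$ are i.i.d., with $\E w_i^2\le S^2$.
The vector $\lambda_0$ is independent of $\XX_J$ and has norm at most $\Lambda$.
Also $\Sigma^{-1/2}\XX_J^\top\lambda=(V_\lambda)_J$, since $\Sigma$ is block
diagonal. After conditioning on $\lambda_0$, it therefore suffices for
$\Omega_{\rm multi}$ to bound $\PP(\|(V_\lambda)_J\|_2>K\sqrt k)$ uniformly over
deterministic unit vectors $\lambda$.

\paragraph{Case $(W)$.}
We have $\E w_i^4\le CS^4$, so Chebyshev's inequality gives
$\PP(\|w\|_2^2>2NS^2)\le C/N$. The coordinates of $V_\lambda$ are independent,
with variance one and bounded fourth moments. In the same way,
$\PP(\|(V_\lambda)_J\|_2^2>2k)\le C|J|/k^2\le C/k$.

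\paragraph{Case $(C)$.}
Both summands of $w_i$ are sub-Gaussian, so $\E\exp(w_i^2/(KS)^2)\le2$ for large
$K$. Markov's inequality gives $\PP(\Omega_{\rm noise}^c)\le(2/e)^N$. The
function $\|(V_\lambda)_J\|_2$ is convex and $1$-Lipschitz with mean at most
$\sqrt k$. It therefore exceeds $2\sqrt k$ with probability at most
$2e^{-k/M^2}$.

\paragraph{Case $(L)$.}
Borell's lemma and the assumption on $\xi$ give $\PP(|w_i|>CS(1+t))\le e^{-t}$
for $t\ge0$. Thus $\|w\|_2$ is stochastically dominated by
$CS(2\sqrt N+\|(\eta_i-1)_{i\le N}\|_2)$, where the $\eta_i$ are independent
standard exponential variables. Both $(\eta_i-1)_{i\le N}$ and $(V_\lambda)_J$,
the latter viewed in $\R^J$, are isotropic and log-concave. Paouris' inequality
bounds the two failure probabilities by $e^{-\sqrt N}$ and $e^{-\sqrt k}$.

\section{One-sided Dvoretzky--Milman type results}\label{sec:DM}

It remains to bound $\PP(\Omega_{\rm low}^c)$. When $\Sigma$ is diagonal, put
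$z_j=x_j/\sqrt{\sigma_j}$ and $\pi_j=\sigma_j^{q'/2}/\ell^{q'}$ for $j\in J^c$.
Then $\pi$ is a probability vector with $\|\pi\|_2^2=1/R$, and for unit $\lambda$
the number $\inr{z_j,\lambda}$ is the $j$-th coordinate of $V_\lambda$. By
Jensen's inequality,
\begin{equation}\label{eq:Jensen}
 \frac{\|\XX_{J^c}^\top\lambda\|_{q'}}{\ell}
 =\Bigl(\sum_{j\in J^c}\pi_j|\inr{z_j,\lambda}|^{q'}\Bigr)^{1/q'}
 \ge\sum_{j\in J^c}\pi_j|\inr{z_j,\lambda}|=:\Phi(\lambda).
\end{equation}

\subsection{Weak moment case}

Apply Lemma~\ref{lem:smallball} to the independent columns $U_j=z_j$, with $T$
the unit sphere of $\R^N$. The first hypothesis is \eqref{eq:marginals} with
$\theta=e_j$. The second holds for $\kappa\le c_0^2$, because
\[
 \E\Bigl\|\sum_j\eps_j\pi_jz_j\Bigr\|_2
 \le\Bigl(\sum_j\pi_j^2\,\E\|z_j\|_2^2\Bigr)^{1/2}=\sqrt{N/R}.
\]
So $\Phi\ge c_0$ on the sphere with probability at least $1-e^{-2c_0^2R}$. By
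\eqref{eq:Jensen} and $R\ge N$, we get $\PP(\Omega_{\rm low}^c)\le e^{-cN}$. This
completes the proof of part~1 of Theorem~\ref{thm:main}, and of
Theorem~\ref{thm:BO}.

\subsection{Convex concentration case}

Here we use Milman's net argument, as does \cite[Section~8.1]{ALSS}. For unit
$\lambda$,
\[
 \|\XX_{J^c}^\top\lambda\|_{q'}
 =\max_{\|u\|_q\le1}\inr{V_\lambda,\Sigma^{1/2}u_{J^c}}
\]
is a convex $D$-Lipschitz function of $(\zeta^{(i)})_{i\le N}$. By
\eqref{eq:mean}, it lies in $[2c_0\ell,2C_0\ell]$ except with probability
$2\exp(-4c_0^2d/M^2)$. Let $\eps=c_0/(4C_0)<1/2$, and take an $\eps$-net of the
sphere with at most $(3/\eps)^N$ points. Since $N\le\kappa d$, the inclusion
holds at all these points except with probability $2e^{-cd}$. On that event the
maximum $A$ of $\|\XX_{J^c}^\top\lambda\|_{q'}$ over the sphere satisfies
$A\le2C_0\ell+\eps A$, so $A\le4C_0\ell$. The minimum is then at least
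$2c_0\ell-\eps A\ge c_0\ell$. Hence $\PP(\Omega_{\rm low}^c)\le2e^{-cN}$.

\subsection{Log-concave case}

As in \cite[Section~8.3.2]{ALSS}, the slicing theorem supplies small-ball
probabilities. We deal with the weights by the Chernoff bound for dependent
indicators of Panconesi and Srinivasan \cite{PS} (see also \cite{IK}), whose
proof we include.

Fix a unit vector $\lambda$. Let $\delta=1/(8L_0)$, and let $b_j$ be the
indicator of $\{|\inr{z_j,\lambda}|\le\delta\}$. Every coordinate marginal of
$V_\lambda$ is isotropic and log-concave, so
$\E\prod_{j\in I}b_j\le(2\delta L_0)^{|I|}=4^{-|I|}$ for all $I\subset J^c$. The
product below expands with nonnegative coefficients, and therefore
\[
 \E e^{R\sum_j\pi_jb_j}=\E\prod_j\bigl(1+(e^{R\pi_j}-1)b_j\bigr)
 \le\prod_j\Bigl(1+\frac{e^{R\pi_j}-1}{4}\Bigr)\le e^{R/4+R/8}.
\]
The last step uses Hoeffding's lemma, $1+(e^s-1)/4\le e^{s/4+s^2/8}$, and
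$\|\pi\|_2^2=1/R$. By Markov's inequality, $\sum_j\pi_jb_j\le1/2$ except with
probability $e^{-R/8}$, and in that case $\Phi(\lambda)\ge\delta/2$.

The function $\Phi$ is Lipschitz with constant $H=\sum_j\pi_j\|z_j\|_2$. This is
a seminorm of the log-concave vector $(\zeta^{(i)})_{i\le N}$, and
$\E H\le\sqrt N$. Borell's lemma gives $\PP(H>N)\le Ce^{-c\sqrt N}$. Take a
$\delta/(4N)$-net of the sphere with at most $(1+8N/\delta)^N$ points. This
number is at most $e^{R/16}$, because $N\log(eN)\le\kappa R$. A union bound shows
that $\Phi\ge\delta/4$ on the whole sphere, except with probability
$e^{-R/16}+Ce^{-c\sqrt N}$. By \eqref{eq:Jensen},
$\PP(\Omega_{\rm low}^c)\le Ce^{-c\sqrt N}$. This finishes the proof of
Proposition~\ref{prop:probability}, and of Theorem~\ref{thm:main}. \qed

\appendix
\section{Appendix: verification of \texorpdfstring{\eqref{eq:convexity}}{the
convexity inequality}}

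Write $E(x,y)=\sum_jE_j$, where $E_j=0$ if $x_j=y_j$, and otherwise
\[
 E_j=(\psi(x_j)-\psi(y_j))(x_j-y_j)
 =(q-1)(x_j-y_j)^2\int_0^1|y_j+t(x_j-y_j)|^{q-2}\,dt.
\]
Let $q\ge2$. We have $|y_j+t(x_j-y_j)|\ge|x_j-y_j|/4$ for $t$ outside an interval
of length $1/2$. Hence $E_j\ge c|x_j-y_j|^q$, and we sum over $j$.

Let $1<q<2$. The integrand is at least $(|x_j|+|y_j|)^{q-2}$, so
\[
 |x_j-y_j|^q\le C\,E_j^{q/2}(|x_j|+|y_j|)^{q(2-q)/2}.
\]
Sum over $j$ and apply H\"older's inequality with exponents $2/q$ and $2/(2-q)$.
This gives $\|x-y\|_q^q\le C\,E(x,y)^{q/2}(\|x\|_q+\|y\|_q)^{q(2-q)/2}$, which is
the claim raised to the power $q/2$. \qed

\end{document}
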